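\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bX}{\mathbf{X}}

\title{Pseudo Posterior Contraction Under Informative Sampling:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian models are often fitted to survey data by raising each likelihood contribution to the power of its sampling weight. The standard justification is a contraction theorem of Savitsky and Toth. We show that this theorem, as printed, has a two-line proof, but only because no sampling design satisfies its hypotheses. With its pairwise independence condition read as intended, the theorem is false, even for simple random sampling. We then prove its full conclusion, for the same pseudo posterior and with the same bound, after replacing three hypotheses. Counterexamples show that none of the three can be returned to its original form. The proof rests on one moment inequality and H\"older's inequality, and it uses no tests, chaining or empirical process theory. It covers Poisson, stratified, rejective and bounded-cluster designs whose inclusion probabilities may depend on the whole population.
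\end{abstract}

\section{Introduction}

A survey design is informative when the chance of selecting a unit is related to that unit's response. The sample then misrepresents the population, and so does a posterior distribution computed from it. The pseudo posterior of \citet{ST} compensates by giving each observed likelihood factor an exponent equal to its inverse inclusion probability. Their main result, Theorem~3.1, asserts that it contracts on the generating distribution under three conditions on the model and prior and three on the design.

This article looks for the simplest proof of that result. The outcome depends on how one design condition, (A5), is read.
\begin{enumerate}
\item As printed, (A5) cannot be satisfied. The printed theorem is therefore true, but empty (Proposition~\ref{vacuous}).
\item With the evident misprint in (A5) removed, the theorem is false (Theorem~\ref{false}). We do not prove that version, and no proof of it can exist.
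\item After three hypotheses are replaced, the original conclusion holds and has a short, self-contained proof (Theorem~\ref{main}). If the weights are also multiplied by a small constant, prior mass near the truth is the only condition needed on the model (Corollary~\ref{scaled}).
\end{enumerate}

\subsection{Examples}\label{examples}
The corrected theorem applies to the following designs whenever their inclusion probabilities are bounded away from zero. Size measures, strata and clusters may all be functions of the responses in the population.

\textit{Example 1:} Poisson sampling, which selects units independently with unequal probabilities.

\textit{Example 2:} Stratified simple random sampling, and the rejective, Sampford and Pareto schemes for drawing a fixed number of units with unequal probabilities.

\textit{Example 3:} Designs that act independently on clusters of bounded size, such as households, with any dependence inside a cluster.

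\subsection{Review of Methods to Prove Contraction}
The usual method bounds the denominator of the posterior by Chebyshev's inequality and the numerator by exponentially powerful tests \citep{GGV,GV}. \citet{ST} follow it, and \citet{WS} reuse their argument for a wider class of designs. Two steps fail under sampling. The proof of Lemma~B.1 in \citet{ST} removes the exponents by means of $p/p_0\le1$, which holds throughout the sample space only if $P=P_0$. Also, the tests it cites were built for independent observations, and pairwise conditions on a design do not supply exponential error bounds.

A second method controls the likelihood ratio uniformly by chaining \citep{WoS,SW}. \citet{HW} treat pseudo posteriors by empirical process theory. \citet{Popov} recently showed that their maximal inequality needs a further assumption, and restored it for conditionally subgaussian designs using the Bednorz--Lata{\l}a theorem. His counterexample, like an earlier example of \citet{BBC}, has strong pairwise dependence, so it does not bear on the theorem studied here. Our counterexamples have pairwise independent inclusions. In a related direction, \citet{Chen} shows that low-order inclusion probabilities do not determine asymptotic normality.

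Our proof belongs to a third method, which takes a fractional power of the posterior mass and sums over a cover of the model. It is due to \citet{Walker} and \citet{WLP}; \citet{Xing} uses general powers together with H\"older's inequality. That a tempered likelihood needs only a prior mass condition is known for ordinary samples \citep{WH,Zhang,BPY}. Upper brackets, and counterexamples built from densities that chase the data, appear in \citet{BSW}. Our denominator bound adapts Lemma~8.1 of \citet{GGV}, as did \citet{ST}. The step we add is Lemma~\ref{numerator}, which handles exponents that exceed one and depend on the data.

Section~\ref{method} fixes notation and Section~\ref{theory} states the results. Section~\ref{application} verifies the new conditions for common designs and models, and Section~\ref{discussion} discusses their scope. The Appendix contains the proof of the main result, its two enabling lemmas, and the counterexamples.

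\section{Weighting to Account for Informative Sampling}\label{method}

Populations are indexed by $\nu$ and have sizes $N=N_\nu\uparrow\infty$. We usually omit $\nu$. The population values $\bX=(X_1,\ldots,X_N)$ are independent draws from $P_0$. The model $\cP$ carries a prior $\Pi$, and each $P\in\cP$ has a density $p$ with respect to a measure $\mu$. We write $P_0h=\int h\,dP_0$.

A design is a conditional distribution, given $\bX$, of inclusion indicators $\delta_1,\ldots,\delta_N\in\{0,1\}$. Put
\[
n=\sum_i\delta_i,\qquad \pi_i=\E[\delta_i\mid\bX],\qquad \pi_{ij}=\E[\delta_i\delta_j\mid\bX],\qquad w_i=\delta_i/\pi_i,
\]
where $\E$ refers to the population and the sample jointly. Thus $\E[w_i\mid\bX]=1$. For a function $h\ge0$ and a set $A\subset\cP$, define
\[
\Lambda(h)=\prod_{i=1}^N h(X_i)^{w_i},\qquad I(A)=\int_A\Lambda(p/p_0)\,d\Pi(P),\qquad \Pi^\pi(A)=\frac{I(A)}{I(\cP)},
\]
with $0^0=1$. The random measure $\Pi^\pi$ is the pseudo posterior. Like \citet{ST}, we take measurability and the finiteness of $I(\cP)$ for granted.

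Let $d(p,q)=\|\sqrt p-\sqrt q\|_{L_2(\mu)}$ be the Hellinger distance between nonnegative integrable functions. Its sampling-weighted version is $d^\pi=(N^{-1}\sum_iw_i)^{1/2}d$.

\section{Pseudo Posterior Consistency}\label{theory}

\subsection{The original statement}
We follow the arXiv text of \citet{ST}. Let $\xi=\xi_N\downarrow0$, with $T:=N\xi^2\to\infty$ and $n\xi^2\to\infty$. Let $C>0$ and $\cP_N\subset\cP$. The hypotheses, required for large $\nu$, are as follows.
\begin{description}
\item[(A1)] For each $r>\xi$, at most $e^T$ balls of $d$-radius $r/36$ cover $\{P\in\cP_N:d(p,p_0)<r\}$.
\item[(A2)] $\Pi(\cP\setminus\cP_N)\le e^{-2(1+2C)T}$.
\item[(A3)] The set $B=\{P:-P_0\log(p/p_0)\le\xi^2,\ P_0[\log(p/p_0)]^2\le\xi^2\}$ has $\Pi(B)\ge e^{-CT}$.
\item[(A4)] For a constant $\gamma\ge1$, almost surely $\min_i\pi_i\ge1/\gamma$.
\item[(A5)] Almost surely $\max_{i\ne j}|\pi_{ij}/(\pi_i\pi_j)-1|=O(1/N)$, and $N\max_{i\ne j}\pi_{ij}/(\pi_i\pi_j)\le C_3$ for a constant $C_3>0$.
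\item[(A6)] Almost surely $n/N\to f\in(0,1)$.
\end{description}
The conclusion is that, for a constant $K>0$ and all sufficiently large $M$,
\begin{equation}\label{claim}
\E\,\Pi^\pi\bigl(P:d^\pi(p,p_0)\ge M\xi\bigr)\le
\frac{16\gamma^2(\gamma+C_3)}{(Kf+1-2\gamma)^2N\xi^2}+5\gamma\exp\Bigl(-\frac{Kn\xi^2}{2\gamma}\Bigr).
\end{equation}

\begin{proposition}\label{vacuous}
Conditions (A4) and (A5) force $N\le\gamma+C_3$. Since $N\to\infty$, conditions (A1)--(A6) imply \eqref{claim} vacuously.
\end{proposition}
\begin{proof}
Put $m=\sum_i\pi_i\ge N/\gamma$. Then
\[
m^2\le\E[n^2\mid\bX]=m+\sum_{i\ne j}\pi_{ij}\le m^2(\gamma+C_3)/N.\qedhere
\]
\end{proof}

The second half of (A5) has plainly lost its centering. The intended condition, which is the form used by \citet{WS}, is
\begin{description}
\item[(A5$^*$)] Almost surely $N\max_{i\ne j}|\pi_{ij}/(\pi_i\pi_j)-1|\le C_3$.
\end{description}
Theorem~\ref{false} below shows that this repair is not enough.

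\subsection{Main result}
We keep (A3) and (A4), drop (A6), and replace the other three conditions. The design condition becomes the following.
\begin{description}
\item[(B5)] (Bounded dependence) There is a constant $\kappa\ge1$ such that, almost surely, for all functions $f_1,\ldots,f_N:\{0,1\}\to[0,\infty)$,
\[
\E\Bigl[\prod_if_i(\delta_i)\Bigm|\bX\Bigr]\le\prod_i\E\bigl[f_i(\delta_i)^\kappa\bigm|\bX\bigr]^{1/\kappa}.
\]
\end{description}
By H\"older's inequality every design satisfies this with $\kappa=N$. The condition asks that a fixed exponent suffice. Put
\[
\beta=\kappa\gamma,\qquad s=\frac1{2\beta}.
\]
Call $A\subset\cP$ a \emph{cell} if there is an integrable function $u$ such that
\[
p\le u\quad\text{and}\quad d(p,u)\le\max\Bigl\{\xi,\ \frac{d(p,p_0)}{6\sqrt\beta}\Bigr\}\qquad\text{for all }P\in A.
\]
Single points are cells, and so are subsets of cells.
\begin{description}
\item[(B1)] (Local entropy) For each $r>\xi$, at most $e^T$ cells cover $\{P\in\cP_N:r\le d(p,p_0)<2r\}$.
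\item[(B2)] (Remaining mass) The set $\cP\setminus\cP_N$ is covered by countably many cells $A_j$ with $\sum_j\Pi(A_j)^s\le e^T$.
\end{description}
Condition (B1) is the analogue of (A1) with upper brackets in place of balls. Condition (B2) is a summability condition of the kind introduced by \citet{Walker}, and is void if $\cP_N=\cP$.

\begin{theorem}\label{main}
Suppose that (B1), (B2), (A3), (A4) and (B5) hold and that $N\xi^2\ge1$. Then for every $L\ge6\sqrt{\beta(1+C)}$,
\begin{equation}\label{bound}
\E\,\Pi^\pi\bigl(P:d(p,p_0)\ge L\xi\bigr)\le\frac{64\beta}{L^4N\xi^2}+3\exp\Bigl(-\frac{L^2N\xi^2}{8\beta}\Bigr).
\end{equation}
Consequently, for any $K>0$, $C_3\ge0$ and $f\in(0,1)$, inequality \eqref{claim} holds whenever
\[
M^2\ge\max\bigl\{36\beta\gamma(1+C),\ 4\beta K,\ 2\sqrt\kappa\,|Kf+1-2\gamma|\bigr\}.
\]
\end{theorem}

In practice the weights are rescaled. Write $I_\lambda$ and $\Pi^\pi_\lambda$ for $I$ and $\Pi^\pi$ computed with exponents $\lambda w_i$. Normalizing the weights to sum to $n$ corresponds to $\lambda=n/\sum_iw_i\in[1/\gamma,1]$, which is covered by part (i) below.

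\begin{corollary}\label{scaled}
(i) Theorem~\ref{main} holds for $\Pi^\pi_\lambda$ with any $\lambda\in[s,1]$, which may depend on the data. (ii) For $\lambda=s$ it holds without (B1) and (B2).
\end{corollary}

Our last result refutes the intended form of the original theorem. It also shows that Theorem~\ref{main} fails if any one of (B1), (B2), (B5) is replaced by its counterpart (A1), (A2), (A5$^*$).

\begin{theorem}\label{false}
There are a countable model of uniformly bounded densities on $[0,1)$, a prior not depending on $\nu$, and designs with $\pi_i=1/2$ and $\pi_{ij}=1/4$ for $i\ne j$, such that (A1)--(A4), (A5$^*$) and (A6) hold with $\xi=N^{-1/4}$ and any $C>0$, and yet
\begin{equation}\label{fail}
\E\,\Pi^\pi\bigl(P:d^\pi(p,p_0)\ge1/2\bigr)\longrightarrow1.
\end{equation}
Any one of the following can be arranged in addition:
\begin{enumerate}
\item[(a)] the sampling is Bernoulli, and (B2) and (B5) hold;
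\item[(b)] the sampling is Bernoulli, and (B1) and (B5) hold;
\item[(c)] (B1) and (B2) hold for any fixed $\beta$, and \eqref{fail} holds for $\Pi^\pi_\lambda$ with any fixed $\lambda>0$.
\end{enumerate}
Cases (a) and (b) remain counterexamples under simple random sampling of $N/2$ units.
\end{theorem}

The right side of \eqref{claim} tends to zero and $M\xi\to0$, so \eqref{fail} contradicts \eqref{claim}. The examples apply equally to Theorem~1 of \citet{WS}, whose design condition is weaker than (A5$^*$).

\section{Application}\label{application}

\subsection{Sampling designs}
We check (B5) for the examples of Section~\ref{examples}, working conditionally on $\bX$. In Example~1 it holds with $\kappa=1$. In Example~3, with clusters of at most $k$ units, independence across clusters and H\"older's inequality within each cluster give $\kappa=k$.

The designs in Example~2 are negatively associated. See \citet{JP} for simple and stratified sampling, \citet{BC} for rejective sampling, and \citet{BJ} for the Sampford and Pareto schemes. Negative association implies $\E\prod_ig_i(\delta_i)\le\prod_i\E g_i(\delta_i)$ when the functions $g_i\ge0$ are all nondecreasing or all nonincreasing \citep{JP}. Every function on $\{0,1\}$ is monotone. If $J$ indexes the nondecreasing $f_i$, then the Cauchy--Schwarz inequality gives
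\[
\E\prod_if_i(\delta_i)\le\Bigl(\E\prod_{i\in J}f_i(\delta_i)^2\Bigr)^{1/2}\Bigl(\E\prod_{i\notin J}f_i(\delta_i)^2\Bigr)^{1/2}\le\prod_i\bigl(\E f_i(\delta_i)^2\bigr)^{1/2}.
\]
So (B5) holds with $\kappa=2$.

\subsection{Population models}
A bracket $\{P:l\le p\le u\}$ with $d(l,u)\le\xi$ is a cell. Hence (B1) holds if $e^T$ such brackets cover $\cP_N$. No entropy integral is involved.

For a model indexed by $\theta\in\Theta\subset\mathbb R^k$, suppose that $d(p_\theta,p_0)\ge c\|\theta-\theta_0\|$ with $c>0$, and that $|\sqrt{p_\theta}-\sqrt{p_{\theta'}}|\le\|\theta-\theta'\|\,\psi$ with $\psi\in L_2(\mu)$. A parameter set of diameter $\eta$ containing $\theta'$ has the envelope $u=(\sqrt{p_{\theta'}}+\eta\psi)^2$, and $d(p_\theta,u)\le2\eta\|\psi\|_2$ on it. The shell in (B1) lies in a Euclidean ball of radius $2r/c$. It therefore splits into a bounded number of cells of diameter at most $r/(12\sqrt\beta\|\psi\|_2)$. So (B1) and (B2) hold with $\cP_N=\cP$ once $T$ exceeds a constant.

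Theorem~\ref{main} also covers independent units with different densities $p_{0,i}$. Replace $X_i$ by $(i,X_i)$, replace $\mu$ by its product with the uniform distribution on $\{1,\ldots,N\}$, and put $p(i,x)=p_i(x)$. Then $d^2$ and the moments in (A3) become averages over units, and $(d^\pi)^2$ is defined as $N^{-1}\sum_iw_id^2(p_i,p_{0,i})$. The proof is unchanged, because it uses only independence, $\sum_i\E h(X_i)=NP_0h$ and $d^\pi\le\sqrt\gamma\,d$.

\section{Discussion}\label{discussion}
The counterexamples expose two separate difficulties. First, an exponent above one rewards a density for narrow spikes at the observations. Neither a small Hellinger radius nor the prior bound (A2) controls this effect. Envelopes control it, and scaling the weights down removes it. Second, a pairwise independent design can select a sample that imitates one of polynomially many wrong distributions. No fixed rescaling of the weights repairs this, and at this level of generality a condition beyond second order is needed.

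The counterexamples are nonparametric, and say nothing against the use of the pseudo posterior in regular parametric models. We do not claim that (B1), (B2) and (B5) are the weakest possible replacements. In particular, we have not verified (B5) for systematic sampling or for general multistage designs.

\appendix
\section{Proof of Theorem~\ref{main}}

\begin{proof}
Put $F=\{P:d(p,p_0)\ge L\xi\}$ and $a=L^2T/(4\beta)$, so that $a\ge9(1+C)T\ge9$. Split $F$ into $F\setminus\cP_N$ and the shells $\{P\in\cP_N:2^kL\xi\le d(p,p_0)<2^{k+1}L\xi\}$, $k\ge0$. By (B2) and (B1), each of these sets is a countable union of cells $A_j$ with $\sum_j\Pi(A_j)^s\le e^T$. Since $y\mapsto y^s$ is subadditive, Lemma~\ref{numerator} gives
\[
\E\,I(F)^s\le e^T\Bigl(e^{-a}+\sum_{k\ge0}e^{-4^ka}\Bigr)\le3e^{T-a}.
\]
Let $G$ be the event of Lemma~\ref{denominator} with $t=L^2/8$, so that $stT=a/4$. On $G$,
\begin{equation}\label{ratio}
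\Pi^\pi(F)\le\Pi^\pi(F)^s\le e^{(1+C)T+a/4}\,I(F)^s.
\end{equation}
As $(2+C)T\le a/4$, we obtain $\E\,\Pi^\pi(F)\le\Pr(G^c)+3e^{-a/2}$, which proves \eqref{bound}.

For \eqref{claim}, note that $d^\pi\le\sqrt\gamma\,d$ by (A4), and take $L=M/\sqrt\gamma$. The right side of \eqref{bound} becomes $64\beta\gamma^2/(M^4T)+3e^{-M^2T/(8\beta\gamma)}$. Since $n\le N$, the stated condition on $M$ makes each term at most the corresponding term of \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{scaled}]
(i) Jensen's inequality gives $I_\lambda(F)\le I(F)^\lambda$. So on $G$,
\[
\Pi^\pi_\lambda(F)\le\Pi^\pi_\lambda(F)^{s/\lambda}\le e^{(s/\lambda)CT+s(1+t)T}I(F)^s,
\]
which is at most the right side of \eqref{ratio}.

(ii) On $G$ we have $\Pi^\pi_s(F)\le e^{(1+C)T+a/4}I_s(F)\le e^{a/2}I_s(F)$. Inequality \eqref{moment} below, with $h=(p/p_0)^s$, gives $\E\Lambda(h)\le\exp\{-Nd^2(p,p_0)/(2\beta)\}$. Hence $\E I_s(F)\le e^{-2a}$, and \eqref{bound} follows.
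\end{proof}

\section{Enabling Lemmas}
The first lemma bounds the numerator of the pseudo posterior on a cell. The second bounds the denominator.

\begin{lemma}\label{numerator}
Assume (A4) and (B5). For every function $h\ge0$,
\begin{equation}\label{moment}
\E\Lambda(h)\le\exp\bigl\{N(P_0h^\beta-1)/\beta\bigr\}.
\end{equation}
If $A$ is a cell on which $d(p,p_0)\ge r\ge6\sqrt\beta\,\xi$, then
\begin{equation}\label{cell}
\E\,I(A)^s\le\Pi(A)^s\exp\{-Nr^2/(4\beta)\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $y^\theta\le1+\theta(y-1)$ for $y\ge0$ and $0\le\theta\le1$. Taking $y=h(X_i)^\beta$ and $\theta=w_i/\gamma$ yields
\[
\E\bigl[h(X_i)^{\kappa w_i}\bigm|\bX\bigr]\le Y_i:=1+\{h(X_i)^\beta-1\}/\gamma.
\]
The inclusion probabilities have cancelled, so the $Y_i$ are independent. By (B5) and Jensen's inequality, $\E\Lambda(h)\le\E\prod_iY_i^{1/\kappa}\le\prod_i(\E Y_i)^{1/\kappa}$. Now $1+y\le e^y$ gives \eqref{moment}.

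Let $u$ be the envelope of $A$. For $P\in A$ put $x=\sqrt{p/u}\in[0,1]$, with $x=1$ where $u=0$. On $\{p_0>0\}$ put $v=(u/p_0)^s$. Then $p/p_0=v^{(1-s)/s}\cdot x^2v$, and $v$ does not depend on $P$, so
\[
I(A)^s=\Lambda(v)^{1-s}\Bigl(\int_A\Lambda(x^2v)\,d\Pi\Bigr)^s.
\]
H\"older's inequality, Fubini's theorem and \eqref{moment} give
\begin{align}
\E\,I(A)^s&\le\{\E\Lambda(v)\}^{1-s}\Bigl(\int_A\E\Lambda(x^2v)\,d\Pi\Bigr)^s\nonumber\\
&\le\Pi(A)^s\sup_{P\in A}\exp\Bigl\{\frac N\beta\Bigl(\int\sqrt{up_0}\,(1-s+sx^{2\beta})\,d\mu-1\Bigr)\Bigr\}.\label{holder}
\end{align}
Write $1-s+sx^{2\beta}=x+R(x)$. Then $R(1)=R'(1)=0$, and on $[0,1]$ we have $|R'|\le1$ and $0\le R''\le2\beta$. Hence $0\le R(x)\le\min\{1-x,\ \beta(1-x)^2\}$. Because $\sqrt{p_0}\le|\sqrt{p_0}-\sqrt p|+\sqrt u$,
\[
\sqrt{up_0}\,R(x)\le|\sqrt{p_0}-\sqrt p|\,(\sqrt u-\sqrt p)+\beta(\sqrt u-\sqrt p)^2.
\]
Let $\rho=d(p,p_0)\ge r$. Then $\int\sqrt{up_0}\,x\,d\mu=\int\sqrt{pp_0}\,d\mu=1-\rho^2/2$, and $d(p,u)\le\rho/(6\sqrt\beta)$ by the definition of a cell. By the Cauchy--Schwarz inequality, the quantity multiplying $N/\beta$ in \eqref{holder} is at most
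\[
-\tfrac12\rho^2+\rho\,d(p,u)+\beta\,d^2(p,u)\le\bigl(-\tfrac12+\tfrac16+\tfrac1{36}\bigr)\rho^2\le-\tfrac14r^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{denominator}
Assume (A3), (A4) and (B5). For each $t>0$ there is an event $G$ with $\Pr(G^c)\le\beta/(t^2T)$ on which
\[
I_\lambda(\cP)\ge\exp\{-CT-\lambda(1+t)T\}\qquad\text{for all }\lambda>0.
\]
\end{lemma}

\begin{proof}
Let $g=\Pi(B)^{-1}\int_B\log(p/p_0)\,d\Pi$ and $Z=\sum_iw_ig(X_i)$. By (A3), Jensen's inequality and Fubini's theorem,
\[
I_\lambda(\cP)\ge e^{-CT+\lambda Z},\qquad \E Z=NP_0g\ge-T,\qquad NP_0g^2\le T.
\]
Given $\bX$, apply (B5) to $f_i(\delta_i)=\exp\{\theta g(X_i)(w_i-1)\}$. The two sides agree to first order at $\theta=0$. Comparing the terms in $\theta^2$ gives
\[
\Var(Z\mid\bX)\le\kappa\sum_ig(X_i)^2\Var(w_i\mid\bX)\le\kappa(\gamma-1)\sum_ig(X_i)^2.
\]
Also $\E[Z\mid\bX]=\sum_ig(X_i)$ has variance at most $T$. Thus $\Var Z\le\{\kappa(\gamma-1)+1\}T\le\beta T$. Take $G=\{Z\ge-(1+t)T\}$ and apply Chebyshev's inequality.
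\end{proof}

\section{Proof of Theorem~\ref{false}}

\begin{proof}
\emph{Common construction.} Let $P_0$ be uniform on $[0,1)$, and let $2\le N_1<N_2<\cdots$ be powers of two. Take $\xi=N^{-1/4}$, so that $T=\sqrt N$. In each case we shall choose finite families $\cQ_\nu$ of densities, all at distance more than $3/4$ from $p_0$. The model is $\{P_0\}\cup\bigcup_\nu\cQ_\nu$. For each $\nu$ the prior spreads mass $\alpha_\nu=\exp(-N_\nu^{3/4})$ uniformly over $\cQ_\nu$, and it puts the remaining mass on $P_0$.

Since $\alpha_1<1/4$ and $\alpha_{\nu+1}\le\alpha_\nu/2$, we have $\Pi\{P_0\}\ge1/2$, which gives (A3). If $\cP_N$ contains $P_0$ and $\cQ_1,\ldots,\cQ_{\nu-1}$, its complement has mass at most $2\alpha_\nu$, which gives (A2). A design with $\pi_i=1/2$ and $\pi_{ij}=1/4$ satisfies (A4) and (A5$^*$). It also satisfies (A6) with $f=1/2$, because $\Var(n/N)=1/(4N)$ is summable in $\nu$. Simple random sampling of $N/2$ units satisfies these three conditions too, since it has $\pi_{ij}/(\pi_i\pi_j)-1=-1/(N-1)$.

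Every sampled unit has weight $2$. When $n\ge N/4$, each $P\ne P_0$ in the model has $d^\pi(p,p_0)>3/(4\sqrt2)>1/2$. Moreover $\Pi^\pi_\lambda\{P_0\}\le1/I_\lambda(\cP)$. So \eqref{fail} holds for $\Pi^\pi_\lambda$ as soon as $I_\lambda(\cP)\to\infty$ in probability.

Divide $[0,1)$ into $N^3$ equal intervals, called blocks. Let $D$ be the event that $X_1,\ldots,X_N$ lie in different blocks. Then $\Pr(D^c)\le1/(2N)$.

\medskip
\emph{Cases (a) and (b).} Use Bernoulli sampling with probability $1/2$, or simple random sampling of $N/2$ units. Both satisfy (B5). Put $\varepsilon=10^{-5}$, $H=2/\varepsilon^2$ and $q=2\cdot1_{[0,1/2)}$. Cut each block into $H$ equal intervals. Let $\cQ_\nu$ consist of the densities
\[
p_S=(1-\varepsilon)q+\varepsilon H1_S,
\]
where $S$ ranges over the unions of one interval from each block. We have $d(p_S,q)\le\|p_S-q\|_1^{1/2}\le\sqrt{2\varepsilon}<0.005$ and $d(q,p_0)=(2-\sqrt2)^{1/2}>0.76$. So $\bigcup_\nu\cQ_\nu$ has diameter at most $0.01$ and lies at distance more than $3/4$ from $p_0$.

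On $D$, a proportion $H^{-n}$ of the sets $S$ contain all the sampled values. For each of them $\Lambda(p_S/p_0)\ge(\varepsilon H)^{2n}$. Hence on $D$,
\[
I(\cP)\ge\alpha_\nu H^{-n}(\varepsilon H)^{2n}=\exp(-N^{3/4})\,2^n,
\]
and $I(\cP)\to\infty$ in probability.

For (a), take $\cP_N=\cP$, so that (B2) is void. If $r\le3/4$, the set in (A1) is $\{P_0\}$. If $r>3/4$, then $r/36>0.02$, and two balls of radius $r/36$ cover the whole model. So (A1) holds.

For (b), take $N_\nu=N_{\nu-1}^8$ and $\cP_N=\{P_0\}\cup\cQ_1\cup\cdots\cup\cQ_{\nu-1}$. Then $\log|\cP_N|\le\log2+N^{3/8}\log H\le T$ for large $\nu$. Covering by single points gives both (A1) and (B1).

\medskip
\emph{Case (c).} We use random affine functions, a standard source of pairwise independence in hashing \citep{CW}. Let $k=3\log_2N$. Let $z(x)\in\mathbb F_2^k$ list the first $k$ binary digits of $x$, which identify its block. For $y\in\mathbb F_2^k$ and $b\in\mathbb F_2$, put $S_{y,b}=\{x:\langle y,z(x)\rangle=b\}$. Let $\cQ_\nu$ consist of the densities $2\cdot1_{S_{y,b}}$ with $y\ne0$. Each is at distance $(2-\sqrt2)^{1/2}$ from $p_0$. The families increase with $\nu$, and $|\cQ_\nu|<2N^3$.

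Take $\cP_N=\{P_0\}\cup\cQ_\nu$. Covering by single points gives (A1) and (B1). It also gives (B2), since for any fixed $s\in(0,1/2]$,
\[
\sum_{P\notin\cP_N}\Pi\{P\}^s\le\sum_{j>\nu}2N_j^3\alpha_j^s\longrightarrow0.
\]

On $D$, draw $(y,b)$ uniformly from $\mathbb F_2^k\times\mathbb F_2$, and sample exactly the units with $X_i\in S_{y,b}$. Off $D$, use Bernoulli sampling with probability $1/2$. For $z\ne z'$ the vectors $(z,1)$ and $(z',1)$ are linearly independent over $\mathbb F_2$. Therefore $\pi_i=1/2$ and $\pi_{ij}=1/4$ for every population.

With probability tending to one, $D$ occurs and $y\ne0$. One member of $\cQ_\nu$ then equals $2$ at every sampled value, so
\[
I_\lambda(\cP)\ge\frac{\exp(-N^{3/4})}{2N^3}\,4^{\lambda n}.
\]
Hence $I_\lambda(\cP)\to\infty$ in probability for every fixed $\lambda>0$.
\end{proof}

\end{document}
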